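# The Price of Unambiguous Replacement in the Design of Line Replaceable Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A line replaceable unit (LRU) is a group of parts that is exchanged as a whole. Driessen, de Kruijff, Arts and van Houtum require the LRUs of a system to partition its parts, and they find that this restriction costs about one percent on random instances. We ask what it can cost in the worst case, and how much is recovered when each part may lie in up to $k$ LRUs. For systems with $n$ parts, we prove that the worst ratio between the best partition and the best unrestricted design is $(1+o(1))\,n/\ln^2 n$. For every fixed $k$, the worst ratio is $\Theta\big(n^{1/k}/(\ln n)^{(k+3)/2}\big)$. When $k$ grows, there is a transition at $k\approx\sqrt{\ln n}$, where the exponent of $n$ drops from $1/k$ to $1/(2k)$. The upper bounds hold for all connection and precedence graphs of the model. The lower bounds already hold for trees without precedence relations.

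## 1. Introduction

When a part of a capital good fails, it is often cheaper to exchange a larger unit around it than to extract the part itself. Different parts favor different units. A plug-in card is best exchanged alone, whereas the rack that holds it may be best exchanged with all cards still inside. A firm that uses both units has parts that belong to two LRUs.

Driessen et al. (2023) call this situation replacement ambiguity and explain that it complicates configuration management. Their problem LRU Design therefore asks for a partition of the parts. They compare it with C-LRU Design, in which units may overlap freely, and which they base on Driessen (2018). On random instances with 20, 30 and 40 parts, the partition constraint adds 1.34%, 0.94% and 0.91% to the cost on average, and never more than 13.56%. We ask whether any comparable guarantee holds for all systems. We also ask what a firm gains from a compromise in which each part may belong to at most $k$ LRUs.

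Earlier models for choosing LRUs start from a bill of materials (Thomas, 1986; Parada Puig and Basten, 2015). The experiment above is the closest work to ours, and we know of no earlier worst-case analysis of either question.

A second stream of research compares covers and partitions of graphs. When the objective is the largest boundary of a cluster, a cover can be uncrossed into a partition without loss (Svitkina and Tardos, 2004). Khandekar et al. (2014) show that overlap can help considerably when the objective is the largest conductance. In our problem each part pays for its own cluster, so a part that has a cheap unit cannot safely be moved into an expensive one.

Third, trade-offs of the form $n^{1/k}$ are familiar from sparse covers, where cluster radius is traded against overlap (Awerbuch and Peleg, 1990). Our costs are cuts, which may increase when a cluster shrinks, so those results do not apply. We borrow three standard tools: the uncrossing of minimum cuts (Gomory and Hu, 1961), randomly shifted geometric thresholds (e.g., Goemans and Kleinberg, 1998), and the decomposition of trees into clusters with at most two points of attachment (e.g., Alstrup et al., 2005).

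Let $\rho_k(n)$ be the worst ratio, over systems with at most $n$ parts, between the optimal cost with at most $k$ LRUs per part and the optimal cost of C-LRU Design. Our contributions are as follows. We show (i) that $\rho_k(n)$ is determined by weighted trees. We find (ii) the asymptotics of $\rho_1(n)$, including the constant, and (iii) the order of $\rho_k(n)$ for every fixed $k$. Finally, (iv) we identify three regimes for growing $k$. Table 1 collects the results, where $a\ll b$ means $a/b\to0$.

| LRUs per part | $\rho_k(n)$ | Theorem |
|---|---|---|
| $k=1$ | $(1+o(1))\,n/\ln^2 n$ | 4 |
| $k$ fixed | $\Theta\big(n^{1/k}/(\ln n)^{(k+3)/2}\big)$ | 6 |
| $k\ll\sqrt{\ln n}$ | $n^{(1+o(1))/k}$ | 9(a) |
| $\sqrt{\ln n}\ll k\ll\ln n$ | $n^{(1+o(1))/(2k)}$ | 9(b) |
| $\ln n\ll k\le n^{o(1)}$ | $1+(1+o(1))\ln n/(2k)$ | 9(c) |

*Table 1: The price of limiting ambiguity.*

Section 2 presents the model and the reduction to trees. Section 3 treats partitions, Section 4 fixed $k$, and Section 5 growing $k$. We conclude in Section 6.

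## 2. Model

We first show on a small system why a partition can be expensive, and then give the general definitions.

### 2.1 An illustrative example

A rack with purchase cost 5 and failure rate 4 holds 16 cards. Each card has failure rate 1 and a negligible purchase cost, and its connection to the rack costs 1 to break.

Suppose that overlap is allowed. A failed card is exchanged alone, and a failed rack is exchanged with its cards. The cost per time unit is $16\cdot1+4\cdot5=36$.

In a partition, some number $j$ of cards is separated from the rack. The cost is then
$$(20-j)(5+j)+j=100+j(16-j)\ge100 .$$
The partition constraint thus raises the cost by about 178%. Every separated card makes failures of the rack dearer, and every other card triggers the purchase of a rack when it fails.

### 2.2 A generic model

We use the model of Driessen et al. (2023) with additive failure rates, as in their comparison of the two problems. The parts and connections form a connected graph $G=(V,E)$. Part $v$ has failure rate $\lambda(v)>0$ and purchase cost $\ell(v)>0$, and breaking edge $e$ costs $w(e)>0$. We extend such functions to sets by summation.

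An acyclic precedence graph $D=(E,A)$ has an arc $(e,e')$ when $e'$ must be broken before $e$. The model allows arcs only between edges that share a vertex. Let $H(e)$ be the set of edges reachable from $e$ in $D$, including $e$. For $Q\subseteq V$, let $\Gamma(Q)$ be the union of the sets $H(e)$ over all edges $e$ with exactly one end in $Q$. One replacement of $Q$ costs
$$g(Q)=w(\Gamma(Q))+\ell(Q).$$

**Definition 1.** A *$k$-design* is a family $S$ of nonempty subsets of $V$ such that every part lies in at least one and at most $k$ members. Its cost is
$$\pi(S)=\sum_{v\in V}\lambda(v)c_S(v),\qquad c_S(v)=\min\{g(Q):v\in Q\in S\}.$$

Let $\pi_k^*$ be the least cost of a $k$-design, so that $\pi_1^*$ is the optimal value of LRU Design. In C-LRU Design every part is assigned to one replacement set that contains it, and overlap is unrestricted. Its optimal value is therefore
$$\pi_c^*=\sum_{v\in V}\lambda(v)\mu(v),\qquad \mu(v)=\min\{g(Q):v\in Q\subseteq V\}.$$
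We define $\rho_k(n)$ as the supremum of $\pi_k^*/\pi_c^*$ over all systems with at most $n$ parts.

**Lemma 1.** *For all $X,Y\subseteq V$,*
$$g(X)+g(Y)\ge g(X\cap Y)+g(X\cup Y),\tag{1}$$
$$g(X)+g(Y)\ge g(X\setminus Y)+g(Y\setminus X).\tag{2}$$

*Proof.* Fix $e\in E$ and let $E_e=\{e':e\in H(e')\}$. A directed path in $D$ from $e'\in E_e$ to $e$ stays in $E_e$, and consecutive edges on it share a vertex. Hence $E_e$ forms a connected subgraph of $G$, say with vertex set $V_e$. It follows that $e\in\Gamma(Q)$ if and only if $V_e$ meets both $Q$ and $V\setminus Q$.

Thus $w(\Gamma(\cdot))$ is the cut function of a hypergraph, and so it is symmetric and satisfies (1). Applying (1) to $X$ and $V\setminus Y$ shows that it satisfies (2). The function $\ell$ satisfies both inequalities because it is additive and nonnegative. ∎

A *weighted tree* is a rooted tree $T$ with node weights $\mu(v)>0$ such that no node is heavier than its parent. We write $T_v$ for the subtree of $v$, and count $v$ among its own ancestors and descendants.

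A *block* is a nonempty connected set $Q$ of nodes. Its *top* is its highest node. Its *exits* are the nodes outside $Q$ whose parent is in $Q$, and they form the set $\partial Q$. The *cost* of a block with top $t$ is
$$\mu(t)+\mu(\partial Q).$$
A $k$-design on $T$ consists of blocks, and $c_S(v)$ is the least cost of a member containing $v$. The *stretch* of $v$ is $\sigma_S(v)=c_S(v)/\mu(v)$. By the minimax theorem we may define
$$\operatorname{val}_k(T)=\max_p\min_S\sum_v p(v)\sigma_S(v)=\min_{\text{random }S}\max_v\mathbb E\,\sigma_S(v),$$
where $S$ ranges over $k$-designs and $p$ over probability vectors on the nodes. We call $p(v)$ the *share* of $v$.

**Lemma 2.** *$\rho_k(n)$ is the supremum of $\operatorname{val}_k(T)$ over weighted trees with at most $n$ nodes.*

*Proof.* Consider a system. By (1), the sets that contain $v$ and cost $\mu(v)$ are closed under intersection. Let $X_v$ be the smallest one. We uncross these sets in the usual way.

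If $u\in X_v$, then (1) and $g(X_u\cup X_v)\ge\mu(v)$ give $g(X_u\cap X_v)\le\mu(u)$. So $X_u\subseteq X_v$, and clearly $\mu(u)\le\mu(v)$. If $u\notin X_v$ and $v\notin X_u$, then (2) and $g(X_v\setminus X_u)\ge\mu(v)$ give $g(X_u\setminus X_v)\le\mu(u)$. So $X_u\cap X_v=\emptyset$. Hence the distinct sets $X_v$, ordered by inclusion and weighted by $g$, form a forest of weighted trees with at most $n$ nodes.

To a block $Q$ of this forest we associate the LRU $\{v:X_v\in Q\}$. This is the top set of $Q$ with all exit sets removed. By (2) we have $g(X\setminus Y)\le g(X)+g(Y)$, so the LRU costs no more than the block. Thus $k$-designs on the trees give a $k$-design of the system. Drawing an optimal random design on each tree shows that $\pi_k^*/\pi_c^*$ is at most the largest value $\operatorname{val}_k$ of these trees.

Conversely, let $T$ be a weighted tree with maximizing shares $p$. Take $G=T$ and $A=\emptyset$. The edge from $v$ to its parent costs $\mu(v)$. The purchase cost of the root is its weight, all other purchase costs are $\varepsilon$, and $\lambda(v)=p(v)/\mu(v)+\varepsilon$.

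At $\varepsilon=0$, $g(Q)$ is the sum of the block costs of the components of $Q$. So $T_v$ is a cheapest set containing $v$, and $\pi_c^*=1$. Splitting LRUs into components increases neither cost nor overlap, so $\pi_k^*=\operatorname{val}_k(T)$. Both optimal values are continuous in $\varepsilon$, and we let $\varepsilon\downarrow0$. ∎

From now on we work with weighted trees. For an upper bound we construct a random design in which every node has small expected stretch. For a lower bound we construct a tree and shares for which every design has large average stretch.

**Remark 1.** The first half of the proof uses only (1), (2), and the positivity of $g$ on nonempty sets, with $g(\emptyset)=0$. Our upper bounds therefore hold for every replacement cost with these properties.

## 3. The price of a partition

We group nodes of similar weight. Let $K>1$ and $L=\ln K$. For a *shift* $\theta\in[0,L)$, the *thresholds* are the numbers $\exp(\theta+jL)$ with $j\in\mathbb Z$. Let $\tau(v)$ be the largest threshold not exceeding $\mu(v)$. As $\theta$ runs through $[0,L)$, so does $\ln(\mu(v)/\tau(v))$, at unit speed. Hence
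$$\tau(v)\le\mu(v)<K\tau(v),\qquad\int_0^L\tau(v)\,d\theta=(1-1/K)\,\mu(v).\tag{3}$$

**Lemma 3.** *For all $n,k\ge1$ and $K>1$,*
$$\rho_k(n)\le\frac{K-1}{\ln K}+\frac{n(K-1)}{K^k\ln^2K}.$$
*In particular, $\rho_k(n)\le2K$ if $\ln K\ge1$ and $K^k\ge n$.*

*Proof.* Fix a shift. Call a node $t$ a *leader* if no proper ancestor has the same value of $\tau$. For each leader take the block
$$Q_t=\{u\in T_t:\mu(u)\ge K^{1-k}\tau(t)\}.$$
If $u\in Q_t$, then $\tau(t)=K^i\tau(u)$ for some $0\le i<k$. The leaders among the ancestors of $u$ have distinct values of $\tau$, so $u$ lies in at most $k$ blocks. Moreover, each node $v$ lies in the block of a leader $t$ with $\tau(t)=\tau(v)$. We thus have a $k$-design $S$.

To bound the weight of the exits, let
$$\alpha(\theta)=\sum_{\text{thresholds }\tau}\ \sum_{u:\,\mu(u)<\tau}\frac{\mu(u)}{\tau}.$$
The exits of $Q_t$ are lighter than the threshold $K^{1-k}\tau(t)$. Therefore
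$$c_S(v)\le\tau(v)\beta(\theta),\qquad\text{where }\beta(\theta)=K+K^{1-k}\alpha(\theta).$$
Node $u$ contributes $\int_{\ln\mu(u)}^\infty\mu(u)\exp(-y)\,dy=1$ to $\int_0^L\alpha$. Hence $\int_0^L\beta\le KL+K^{1-k}n$, and the Cauchy–Schwarz inequality gives
$$I:=\int_0^L\frac{d\theta}{\beta(\theta)}\ge\frac{L^2}{KL+K^{1-k}n}.$$
Draw $\theta$ with density $1/(I\beta(\theta))$. By (3), every node has expected stretch at most $(1-1/K)/I$, which gives the claim. ∎

For $k=1$ this bound is asymptotically exact. The matching instance is a rack as in Section 2.1, with cards of many different connection costs.

**Theorem 4.** *$\rho_1(n)=(1+o(1))\,n/\ln^2n$.*

*Proof.* The upper bound is Lemma 3 with $K=n/\ln^2n$.

For the lower bound, put $m=n-1$. Let $a>1$ solve $(1+1/a)^m=a$, and let $q=1+1/a$. Take a star whose root has weight $a$ and failure rate 1. Leaf $i\in\{1,\dots,m\}$ has weight $q^{i-1}\le a$ and failure rate $q^{-i}$. Shares are proportional to $\lambda(v)\mu(v)$, and these products sum to $a+m/q$.

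Suppose that the block of the root omits exactly $j$ leaves. Its cost is at least
$$a+\sum_{i=1}^jq^{i-1}=aq^j.$$
Since $q^m=a$, its total failure rate is at least
$$1+\sum_{i=j+1}^mq^{-i}=aq^{-j}.$$
In a partition, all nodes of this block pay its cost. So the average stretch is at least $a^2/(a+m)$. Finally, $m=\ln a/\ln(1+1/a)\sim a\ln a$. Hence $a\sim n/\ln n$ and $a^2/(a+m)\sim n/\ln^2n$. ∎

## 4. Designs with fixed ambiguity

A star has a 2-design of stretch 1, so hard instances for $k\ge2$ must be deeper. We nest stars in such a way that a cheap block at the root uses up one unit of overlap in many of the subtrees below it.

**Lemma 5.** *Let $b\ge2$ and $J,M\ge1$ be integers with $b^J>M(4J)^k$. If $n\ge(bM)^k(4J)^{k(k+3)/2}$, then $\rho_k(n)\ge M/2$.*

*Proof.* Put $M_i=M(4J)^{k-i}$ for $0\le i\le k$, and $a_i=2bM_{i-1}$ for $i\ge1$. Let $T^0$ be a single node of weight 1 and share 1. The tree $T^i$ has a root of weight 1 and share $1/2$. For each *scale* $j=1,\dots,J$ we attach $a_i$ copies of $T^{i-1}$ to this root, with weights multiplied by $b^{-j}$ and shares multiplied by $1/(2Ja_i)$. Since $|T^i|\le4JbM_{i-1}|T^{i-1}|$, we have $|T^k|\le(bM)^k(4J)^{k(k+3)/2}$.

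We prove the following claim by induction on $i$. The lemma is the case $i=k$ with $U=T^k$.

*Claim.* Let $U$ be a block of $T^i$ that contains the root and has $\mu(\partial U)\le1$. Let $S$ be a family of blocks such that each node of $U$ lies in at most $i$ members. Then, with $c_S(v)=\infty$ for uncovered nodes,
$$\sum_vp(v)\,\frac{\min\{c_S(v),M_i\}}{\mu(v)}\ge\frac{M_i}2.\tag{4}$$

For $i=0$ the only node is uncovered, and the sum is $M_0$. Let $i\ge1$. If no member of cost below $M_i$ contains the root, then the root alone contributes $M_i/2$. So let $Q\in S$ contain the root and have cost $\gamma\in[1,M_i)$. The block $U'=U\cap Q$ satisfies
$$\mu(\partial U')\le\mu(\partial U)+\mu(\partial Q)\le1+(\gamma-1)=\gamma.$$

Let $j$ be the least integer with $\gamma b^j>M_{i-1}$. Then $j\ge1$ because $\gamma<M_{i-1}$, and $j\le J$ because $b^J>M_0$. Call a copy at scale $j$ *good* if the exits of $U'$ that lie in it weigh less than $b^{-j}$ in total. At most $\gamma b^j\le bM_{i-1}=a_i/2$ copies at this scale are not good.

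Let $T'$ be a good copy. Its root lies in $U'$, as otherwise it would be an exit of weight $b^{-j}$. So $U'\cap T'$ is a block containing the root of $T'$, and its exits weigh less than $b^{-j}$. Let $S'$ consist of the nonempty intersections of $T'$ with members of $S\setminus\{Q\}$. Each is a block that costs no more than the member it comes from. Each node of $U'\cap T'$ lies in $U$ and in $Q$, and hence in at most $i-1$ members of $S'$. For $v\in T'$ we have
$$\min\{c_S(v),M_i\}\ge\min\{c_{S'}(v),\gamma\}\ge\min\{c_{S'}(v),b^{-j}M_{i-1}\}.$$
After rescaling, the induction hypothesis shows that $T'$ contributes at least $M_{i-1}/(4Ja_i)$ to (4). The good copies together contribute at least $M_{i-1}/(8J)=M_i/2$. ∎

For $k\ge2$, Lemma 3 gives the right power of $n$ but not the right power of $\ln n$. To close the gap, we let a partition serve most nodes, and pass some nodes just below a threshold on to the remaining $k-1$ units of overlap.

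The proof uses a decomposition given in the appendix as Lemma 10. A *piece* is a block with at most one exit. That lemma provides a family $\mathcal P$ of pieces, and one or two *hubs* in each piece, with two properties:

* Every node is a hub of exactly one piece.
* Any two pieces are disjoint, or one is contained in the other and has at most half its size.

**Theorem 6.** *For every fixed $k\ge1$,*
$$\rho_k(n)=\Theta\!\left(\frac{n^{1/k}}{(\ln n)^{(k+3)/2}}\right).$$

*Proof.* Throughout, $n$ is large and implied constants depend on $k$. For the lower bound, apply Lemma 5 with $b=2$, $J=\lceil\log_2n\rceil$ and
$$M=\Big\lfloor n^{1/k}\big/\big(b\,(4J)^{(k+3)/2}\big)\Big\rfloor.\tag{5}$$
Its conditions hold because $M(4J)^k<(bM)^k(4J)^{k(k+3)/2}\le n\le b^J$.

For the upper bound, let $\phi_k(x)=x^{1/k}/(\ln2x)^{(k+3)/2}$. We show $\rho_k(n)=O(\phi_k(n))$ by induction on $k$, starting from Theorem 4. Let $k\ge2$, and set
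$$K=\phi_k(n),\qquad L=\ln K,\qquad s=\frac n{KL^2}.$$
Both $L$ and $\ln s$ are $\Theta(\ln n)$. Since $k(k+3)/2-2=(k-1)(k+4)/2$, we have $s^{1/(k-1)}=\Theta(KL^{(k+4)/2})$, and therefore
$$\phi_{k-1}(s)=\Theta(KL).\tag{6}$$

*Choosing the shift.* For a hub $u$ of the piece $P$, put $\kappa(u)=\min\{1,|P|/s\}^2$. For each integer $j$, the pieces with size in $(2^{j-1}s,2^js]$ are disjoint, so there are at most $2n/(2^js)$ of them. Hence
$$\sum_u\kappa(u)\le\frac{4n}s\sum_{j\in\mathbb Z}2^{-j}\min\{1,4^j\}=12KL^2.$$
Use thresholds with ratio $K$, and let
$$\alpha(\theta)=\sum_{\text{thresholds }\tau}\ \sum_{u:\,\mu(u)/\kappa(u)<\tau}\frac{\mu(u)}\tau.$$
The computation in Lemma 3 now gives $\int_0^L\alpha=\sum_u\kappa(u)$. So the shifts with $\alpha(\theta)\le24KL$ have measure at least $L/2$. We draw $\theta$ uniformly from them, and its density is at most $2/L$. Call $u$ *active* if no threshold lies in $(\mu(u),\mu(u)/\kappa(u)]$.

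*Covering the active nodes.* Consider each active node $t$ that has no active proper ancestor with the same value of $\tau$. Form a block from $T_t$ by deleting the subtrees of all active nodes lighter than $\tau(t)$.

All active nodes in this block have threshold $\tau(t)$, so it contains the top of no other such block. The blocks are therefore disjoint. Every active node $v$ lies in one of them, with $\tau(t)=\tau(v)$.

An exit $u$ of that block is active and lighter than $\tau(v)$, so $\mu(u)/\kappa(u)<\tau(v)$. The block therefore costs at most
$$\tau(v)\big(K+\alpha(\theta)\big)\le25KL\,\tau(v).$$
By (3), the right side has expectation at most $50K\mu(v)$.

*Covering the inactive nodes.* Call a piece *open* if it has an inactive hub. The maximal open pieces are disjoint and cover all inactive nodes. We regard each maximal open piece $P$ as a weighted tree by itself. By Lemma 2, we can draw a $(k-1)$-design on it in which every node has expected stretch at most $\rho_{k-1}(|P|)$.

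In $T$, a block of $P$ has at most one additional exit, which is no heavier than its top. So its cost at most doubles. Together with the disjoint blocks above, we obtain a $k$-design $S$.

*The expected stretch.* Node $u$ is inactive with probability at most $(2/L)\ln(1/\kappa(u))$. So a piece with $|P|\ge s$ is never open, and a smaller piece is open with probability at most $(8/L)\ln(s/|P|)$. It follows that
$$\mathbb E\,\sigma_S(v)\le50K+\frac{16}L\sum_{P\ni v,\ |P|<s}\rho_{k-1}(|P|)\ln\frac s{|P|}.$$
The function $x^{-1/k}\phi_{k-1}(x)$ is continuous on $[1,\infty)$ and eventually increases to infinity. As $s$ is large, $\phi_{k-1}(x)\le(x/s)^{1/k}\phi_{k-1}(s)$ for $1\le x\le s$. For each $j\ge0$, at most one piece containing $v$ has size in $(2^{-j-1}s,2^{-j}s]$. The induction hypothesis and (6) now give
$$\mathbb E\,\sigma_S(v)\le50K+O\!\left(\frac{\phi_{k-1}(s)}L\right)\sum_{j\ge0}(j+1)2^{-j/k}=O(K).\qquad∎$$

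## 5. Designs with growing ambiguity

When $k$ is large, it suffices to keep the overlap at each node small with high probability. A more expensive backup design can serve the rare exceptions. The next lemma shows that this allows the exponent of $n$ to be halved.

We use the inequality of Hoeffding (1963): a sum of $m$ independent variables with values in $[0,c]$ exceeds its mean by more than $y$ with probability at most $\exp(-2y^2/(mc^2))$.

**Lemma 7.** *Let $d,m\ge1$ be integers with $m(d+7)/2\le k$. Suppose that $K=(n+1)^{1/(dm)}$ satisfies $\ln K\ge1$. Then*
$$\rho_k(n)\le2K+2K^d\exp\!\left(-\frac{2m}{(d+2)^2}\right).$$

*Proof.* Let $L=\ln K$. The *class* of a node $v$ is $\lfloor\ln|T_v|/(dL)\rfloor\in\{0,\dots,m-1\}$. Draw an independent uniform shift for each class, and define $\tau(v)$ using the shift of the class of $v$. Put
$$z(v)=\frac{\mu(v)}{|T_v|},\qquad\bar z(v)=\frac{K\tau(v)}{|T_v|}.$$
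Then $\ln(\bar z(v)/z(v))$ is uniform on $(0,L]$.

*The blocks.* For each node $t$, form $Q_t$ from $T_t$ by deleting the subtrees of all proper descendants $u$ with $z(u)\le\bar z(t)$. The exits of $Q_t$ have disjoint subtrees, so they weigh at most $\bar z(t)|T_t|=K\tau(t)$ in total. Hence $Q_t$ costs at most $2K\tau(t)$.

If $t'\in Q_t\setminus\{t\}$, then $\bar z(t')>z(t')>\bar z(t)$, and so $Q_{t'}\subset Q_t$. Thus any two of these blocks are disjoint or nested.

Process the nodes from the root downwards. *Select* $v$ unless a selected proper ancestor $t$ has $v\in Q_t$ and $\mu(v)\ge\tau(t)$. The blocks of the selected nodes form a family $S_0$ in which every node has stretch at most $2K$.

*The overlap.* Fix $v$, and let $N(v)$ be the number of members of $S_0$ that contain it. Call an ancestor $t$ of $v$ a *record* if $z(u)>z(t)$ for all other nodes $u$ on the path from $t$ to $v$. This property does not depend on the shifts, and $v\in Q_t$ is possible only for records.

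Consider a class that contains records, say $t_1,\dots,t_r$ from the top down. The numbers
$$X=\ln\frac{\mu(t_1)}{\mu(t_r)},\qquad Z=\ln\frac{z(t_r)}{z(t_1)}$$
are nonnegative, and $X+Z=\ln(|T_{t_1}|/|T_{t_r}|)\le dL$. We bound the contribution of this class to $N(v)$ in two ways.

First, the selected records $t_i$ with $v\in Q_{t_i}$ have distinct values of $\tau$. Indeed, if two had the same value, the lower one would not have been selected. So there are at most $2+X/L$ of them.

Second, let $W$ count all $i$ with $v\in Q_{t_i}$, whether or not $t_i$ is selected. For $i<r$ this event requires $\bar z(t_i)<z(t_{i+1})$, which has probability at most $\ln(z(t_{i+1})/z(t_i))/L$. So $\mathbb EW\le1+Z/L$.

The contribution is therefore at most $Y=\min\{W,2+X/L\}$. This variable depends only on the shift of its class and lies in $[0,d+2]$. Moreover,
$$\mathbb EY\le\min\{1+Z/L,\ 2+X/L\}\le(d+3)/2.$$
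Put $Y=0$ for classes without records, and let $k_0=\lfloor m(d+5)/2\rfloor$. Hoeffding's inequality gives
$$\Pr[N(v)>k_0]\le\exp\big(-2m/(d+2)^2\big).$$

*The design.* Delete from $S_0$ every member that is properly contained in $k_0$ or more members. Each node now lies in at most $k_0$ members, and a node with $N(v)\le k_0$ has lost none. Add an independent random $m$-design in which every node has expected stretch at most $2K^d$. It exists by Lemmas 2 and 3, since $(K^d)^m\ge n$. The result is a $k$-design because $k_0+m\le k$, and the expected stretch of every node is at most the stated bound. ∎

Balanced trees provide the corresponding lower bounds.

**Lemma 8.** *Let $h$ and $x$ be positive integers.*

*(a) If $x\ge2$, $h>k$ and $n\ge x^{2h}$, then $\rho_k(n)\ge x(1-k/h)$.*

*(b) If $k\ge2h$ and $n\ge k2^h$, then $\rho_k(n)\ge1+(h-1)\ln2/(2k)$.*

*Proof.* In both trees below, every level has the same total share, which is divided equally among its nodes. Let $\zeta$ be a uniformly random leaf. A uniformly random ancestor of $\zeta$ is then distributed according to the shares. Fix a $k$-design $S$ with average stretch $\bar\sigma$, and let $Q_v$ be a cheapest member containing $v$.

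(a) Take the complete $x^2$-ary tree with levels $0,\dots,h-1$ and weight $x^{-i}$ on level $i$. If $\sigma_S(v)<x$, then $v$ is the top of $Q_v$. Among the leaves of $T_v$, the fraction that lies in the subtree of an exit $u$ of $Q_v$ is
$$\big(\mu(u)/\mu(v)\big)^2\le\mu(u)/(x\mu(v)).$$
So $Q_v$ misses at most a fraction $\sigma_S(v)/x$ of these leaves.

Hence, given $\zeta\in T_v$, the probability that $\zeta$ lies in a member with top $v$ is at least $1-\sigma_S(v)/x$. This holds trivially when $\sigma_S(v)\ge x$. Summing over the $h$ ancestors of $\zeta$ gives $k\ge h(1-\bar\sigma/x)$.

(b) Take levels $0,\dots,hk-1$, with weight $2^{-i/k}$ on level $i$. A non-leaf on level $i$ has two children if $k$ divides $i+1$, and one child otherwise. There are fewer than $k2^h$ nodes. A node $v$ on level $i$ has
$$\Pr[\zeta\in T_v]=2^{-\lfloor i/k\rfloor}\in[\mu(v),2\mu(v)].$$
Thus $\Pr[\zeta\notin Q_v\mid\zeta\in T_v]\le2\mu(\partial Q_v)/\mu(v)$. If the top of $Q_v$ lies $j(v)$ levels above $v$, then
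$$\sigma_S(v)=2^{j(v)/k}+\frac{\mu(\partial Q_v)}{\mu(v)}\ge1+\frac{\ln2}k\,j(v)+\frac12\Pr[\zeta\notin Q_v\mid\zeta\in T_v].$$

Label an ancestor $v$ of $\zeta$ by $j(v)$ if $\zeta\in Q_v$, and by $h$ otherwise. Since $h\ln2/k\le1/2$, the quantity $\bar\sigma-1$ is at least $\ln2/k$ times the expected label of a random ancestor.

The members containing $\zeta$ have at most $k$ tops, so each label below $h$ occurs at most $k$ times. The average of the $hk$ labels is therefore at least $(h-1)/2$. ∎

Together, these bounds locate the transition.

**Theorem 9.** *Let $k=k(n)$ and $n\to\infty$.*

*(a) If $k\ll\sqrt{\ln n}$, then $\rho_k(n)=n^{(1+o(1))/k}$.*

*(b) If $\sqrt{\ln n}\ll k\ll\ln n$, then $\rho_k(n)=n^{(1+o(1))/(2k)}$.*

*(c) If $\ln n\ll k$ and $\ln k\ll\ln n$, then $\rho_k(n)=1+(1+o(1))\dfrac{\ln n}{2k}$.*

*Proof.* In (a) and (b) we have $\ln n/k\to\infty$, so constant factors are $n^{o(1/k)}$.

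(a) Lemma 3 gives $\rho_k(n)\le2n^{1/k}$. For the lower bound, fix $J\ge3$, let $b=\lceil n^{2/(kJ)}\rceil$, and define $M$ by (5). Since $k^2\ll\ln n$, we have $(4J)^k=n^{o(1/k)}$. So $M=n^{(1-2/J-o(1))/k}$, and $M(4J)^k<n^{2/k}\le b^J$ for large $n$. Lemma 5 gives $\rho_k(n)\ge M/2$, and $J$ may be arbitrarily large.

(b) Fix $d$ and apply Lemma 7 with $m=\lfloor2k/(d+7)\rfloor$. Then
$$\ln K\sim\frac{d+7}d\cdot\frac{\ln n}{2k}\to\infty.$$
The second term in Lemma 7 tends to zero, because $d\ln K=O(\ln n/k)=o(k)$ while $m=\Theta(k)$. As $d$ may be arbitrarily large, the upper bound follows.

For the lower bound, fix $\varepsilon>0$ and apply Lemma 8(a) with $h=\lceil(1+\varepsilon)k\rceil$ and $x=\lfloor n^{1/(2h)}\rfloor$. This gives $\rho_k(n)\ge\varepsilon x/(1+\varepsilon)$, and $\varepsilon$ may be arbitrarily small.

(c) The lower bound is Lemma 8(b) with $h=\lfloor\log_2(n/k)\rfloor$. For the upper bound, apply Lemma 3 with $K=(nk^2)^{1/k}$, so that $L=\ln K\sim\ln n/k\to0$. The first term is $1+L/2+O(L^2)$. The second is $O(1/(k^2L))$, which is $o(L)$ because $kL\to\infty$. ∎

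## 6. Conclusions

We studied the worst-case cost of limiting replacement ambiguity. The partition constraint is cheap on the random instances of Driessen et al. (2023), but it can multiply the cost by $(1+o(1))\,n/\ln^2n$, and by no more. The extremal systems are simple: an expensive carrier holds many cheap parts that are easy to detach. For systems of this kind, a firm should compare both models before it commits to a partition.

Limited overlap removes much of the worst-case loss. Allowing two LRUs per part lowers it to order $\sqrt n/(\ln n)^{5/2}$. By Lemmas 3 and 8(a), order $\ln n$ LRUs per part are necessary and sufficient for a constant ratio.

We have not determined the leading constant in Theorem 6 for $k\ge2$. The precise behavior at the two boundaries $k=\Theta(\sqrt{\ln n})$ and $k=\Theta(\ln n)$ also remains open.

## Appendix. Lemma used in the proof of Theorem 6

Decompositions of this kind are standard, and we include a proof for completeness.

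**Lemma 10.** *Every rooted tree has a family $\mathcal P$ of pieces, each containing one or two designated hubs, such that every node is a hub of exactly one piece. Any two pieces of $\mathcal P$ are disjoint, or one is contained in the other and has at most half its size.*

*Proof.* The whole tree is a piece. It suffices to choose one or two hubs in a piece $P$ so that the components left by their removal are pieces of size at most $|P|/2$. We then recurse on these components.

Let $u$ be a centroid of $P$, that is, a node whose removal leaves components of size at most $|P|/2$. If $P$ has no exit, take $u$ as its only hub. The only possible exit of a component is then $u$.

If $P$ has an exit $y$, take as hubs $u$ and the lowest common ancestor $u'$ of $u$ and $y$. The node $u'$ lies on the path from the top of $P$ to $u$, and hence in $P$. Every exit of a component belongs to $\{u,u',y\}$.

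Of two distinct exits of a block, neither is an ancestor of the other, and their lowest common ancestor lies in the block. But $u'$ is an ancestor of both $u$ and $y$, and it lies in no component. Hence no component has two exits. ∎

## References

Alstrup, S., Holm, J., de Lichtenberg, K., and Thorup, M. (2005). Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms*, 1(2), 243–264.

Awerbuch, B., and Peleg, D. (1990). Sparse partitions. *Proceedings of the 31st IEEE Symposium on Foundations of Computer Science*, 503–513.

Driessen, J. P. C. (2018). *Life cycle costs optimization for capital goods*. PhD thesis, Eindhoven University of Technology. Cited as reported in Driessen et al. (2023).

Driessen, J., de Kruijff, J., Arts, J., and van Houtum, G.-J. (2023). Optimal design of line replaceable units. *Naval Research Logistics*, doi:10.1002/nav.22146. arXiv:2308.03388.

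Goemans, M., and Kleinberg, J. (1998). An improved approximation ratio for the minimum latency problem. *Mathematical Programming*, 82, 111–124.

Gomory, R. E., and Hu, T. C. (1961). Multi-terminal network flows. *Journal of the Society for Industrial and Applied Mathematics*, 9(4), 551–570.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Khandekar, R., Kortsarz, G., and Mirrokni, V. (2014). On the advantage of overlapping clusters for minimizing conductance. *Algorithmica*, doi:10.1007/s00453-013-9761-8.

Parada Puig, J. E., and Basten, R. J. I. (2015). Defining line replaceable units. *European Journal of Operational Research*, 247(1), 310–320.

Svitkina, Z., and Tardos, É. (2004). Min-max multiway cut. *Proceedings of APPROX-RANDOM 2004*, 207–218.

Thomas, L. C. (1986). A survey of maintenance and replacement models for maintainability and reliability of multi-item systems. *Reliability Engineering*, 16(4), 297–309.
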